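# Optimal Complexity Bounds for Meta-Learned PAC-Bayes Priors with Few Examples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learned prior is meant to stand in for the localized prior of a novel task. A recent proposal builds it as a Gibbs distribution whose energy is the average risk of the training tasks. One example per task suffices to learn this *pooled prior*, so we ask what each further example is worth. Let $\gamma$ be the inverse temperature, and let $I$ be the KL complexity of the best prior for the environment. We show that the pooled prior has worst-case complexity of order $\gamma I$. With $n\ge\gamma^5$ tasks and $k$ examples per task, the minimax complexity is of order $\gamma I/s$, where $s=\min\{k,\ln n\}$. This holds for $I\le s\le\gamma/16$, up to an additive $O(s)$. The rate in $k$ is thus $1/k$ rather than $1/\sqrt k$, and $\ln n$ examples per task are as useful as exact knowledge of the training tasks. An explicit algorithm attains this rate on every hypothesis space. We also show that the $1/k$ law eventually fails. For $\ln\gamma\ll I\ll\gamma$, a constant-factor approximation of the best prior is possible if and only if $\ln n\gtrsim\gamma$ and $k\gtrsim\gamma^2/I$.

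## 1 Introduction

PAC-Bayes bounds charge a posterior for its KL-divergence from a prior. For the Gibbs posterior, this charge nearly vanishes under a *localized* prior, which depends on the unknown data distribution (Catoni, 2007; Lever et al., 2013). Meta-learning offers an observable substitute, namely a prior fitted to earlier tasks from the same environment (Pentina & Lampert, 2014).

Anonymous (n.d., Theorem 3) compare the two. They put the average risk of the training tasks in the exponent of a Gibbs prior, and state that with many tasks this prior is as good as the localized one. The statement omits a term, because no single prior is close to the localized priors of dissimilar tasks (Section 4.1). The attainable benchmark is the best *single* prior for the environment.

Their prior nevertheless raises a natural question. It is learnable on any hypothesis space without a hyperprior, and it never uses the fact that two examples came from the same task. **How much does pooling lose against the best prior, and how much of that loss can $k$ examples per task recover?** The difficulty is that a localized prior depends on risk differences of size $1/\gamma$, which $k\ll\gamma^2$ examples cannot resolve.

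We make three contributions. **(1)** We show that the pooled prior is within a factor $O(\gamma)$ of the best prior, and that this order is attained. **(2)** We determine the optimal factor, $\gamma/\min\{k,\ln n\}$. It is achieved by an algorithm whose stationary point for $k=1$ is the pooled prior. **(3)** We find how many tasks, and how many examples per task, are needed for a constant factor.

## 2 Related Work

**Localized and Oracle Priors.** The prior that minimizes the expected KL-divergence is the expected posterior, and the minimum is a mutual information (Catoni, 2007). Dziugaite et al. (2021) study such oracle priors and their data-dependent versions within one task. Our analysis of pooling combines the symmetrized-KL identity for Gibbs distributions (Aminian et al., 2021) with a comparison of divergences of the kind in Sason & Verdú (2016).

**PAC-Bayes Meta-Learning.** Existing bounds control the transfer risk and pay for the divergence from a hyperprior (Pentina & Lampert, 2014; Amit & Meir, 2018; Rothfuss et al., 2021; Riou et al., 2023; Zakerinia & Lampert, 2025). Ding et al. (2021) treat training tasks that are larger than the novel task. Our training tasks are much smaller, our target is the complexity term, and we compete with all priors. We know of no earlier minimax bounds for this problem.

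**Few Examples per Task.** Aliakbarpour et al. (2024) learn linear representations from very small tasks. Tian et al. (2017) recover a population of coin biases to Wasserstein error $O(1/k)$ from $k$ flips per coin. This is the closest precedent for our rate. It does not apply directly, since the normalizing constant of a localized prior couples the risks of all hypotheses.

**Techniques.** Our outer loop is that of Reptile (Nichol et al., 2018), whose authors observe that a single inner step amounts to joint training. Our inner loop is the Prod update on excess losses (Cesa-Bianchi et al., 2007; Gaillard et al., 2014), which we analyze in a different way. The lower bounds use Chebyshev moment matching (Wu & Yang, 2019), the dual form of the approximate degree of OR (Nisan & Szegedy, 1994; Bogdanov et al., 2016), and signed de Finetti representations (Janson et al., 2016).

## 3 Preliminary

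### 3.1 Notations for Localized Priors

A *problem* consists of a sample space $\mathcal Z$, a hypothesis space $\mathcal H$, a measurable loss $l:\mathcal H\times\mathcal Z\to[0,1]$, and a probability measure $\nu$ on $\mathcal H$. A *task* is a distribution $D$ on $\mathcal Z$. Write $L_D(h)=\mathbf E_{z\sim D}\,l(h,z)$, and let $\widehat L_S$ be the empirical risk on $S\sim D^m$. For $\gamma\ge1$, the localized prior and the Gibbs posterior are

$$dP_D\propto e^{-\gamma L_D}\,d\nu,\qquad dQ_S\propto e^{-\gamma\widehat L_S}\,d\nu .$$

For any prior $P$ independent of $S$, the PAC-Bayes-kl bound (Maurer, 2004) has right-hand side $[\mathrm{KL}(Q_S\|P)+\ln(2\sqrt m/\delta)]/m$. We repeatedly use the change-of-measure inequality

$$\int f\,dQ\le \mathrm{KL}(Q\|P)+\ln\int e^f\,dP.\tag{1}$$

The *oscillation* of a function is its supremum minus its infimum. We write $x^\pm=\max\{\pm x,0\}$, and $\|\cdot\|$ for the total variation norm of a signed measure.

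### 3.2 Notations for Meta-Learned Priors

An *environment* $\tau$ is a distribution over tasks. The *complexity* of a prior and the *oracle complexity* are

$$\mathcal K_\tau(P)=\mathbf E_{D\sim\tau}\,\mathrm{KL}(P_D\|P),\qquad I_\tau=\min_P\mathcal K_\tau(P).$$

The minimum is attained at $\bar P=\mathbf E_DP_D$, and $I_\tau\le\mathcal K_\tau(\nu)\le\gamma$.

A *meta-learner* sees $k$ i.i.d. examples from each of $n$ i.i.d. tasks $D_1,\dots,D_n\sim\tau$, and returns a prior $\widehat P$. It may randomize, so sampling from a hyperposterior is allowed. The *minimax complexity* is

$$\mathfrak C(n,k,\gamma,I)=\sup_{\text{problems}}\ \inf_{\widehat P}\ \sup_{\tau:\,I_\tau\le I}\ \mathbf E\,\mathcal K_\tau(\widehat P).$$

It is nonincreasing in $n$ and $k$, and nondecreasing in $I$.

**Table 1:** Expected complexity when $I_\tau\le I$. Here $s=\min\{k,\ln n\}$, and the last two rows assume the conditions of Theorem 3.

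| Prior | Complexity | Reference |
|---|---|---|
| Reference measure $\nu$ | $\le\gamma$ | |
| Pooled prior | $\le(2\gamma+2)I+\gamma^2/(8n)$ | Theorem 1 |
| Mean of $k$-example Gibbs posteriors, $n=\infty$ | $\le I+\gamma^2/(2k)$ | Eq. (4) |
| **Algorithm 1** | $\le 32\gamma I/s+s/8+93$ | Theorem 3 |
| **Any meta-learner, worst case** | $\ge\gamma I/(96s)-1$ | Theorem 3 |

## 4 Theoretical Results

Section 4.1 analyzes the pooled prior, and Section 4.2 gives our algorithm. Section 4.3 shows that the algorithm is optimal, and Section 4.4 treats constant-factor approximation. The proofs are in the Appendix.

### 4.1 The Complexity of the Pooled Prior

We first check that $\mathcal K_\tau$ governs the PAC-Bayes-kl bound on a novel task.

**Lemma 1** *Let $m\ge\gamma^2$. For every prior $P$, either $\mathcal K_\tau(P)$ and $\mathbf E_{D,S}\mathrm{KL}(Q_S\|P)$ are both infinite, or*

$$\big|\mathbf E_{D,S}\,\mathrm{KL}(Q_S\|P)-\mathcal K_\tau(P)\big|\le\frac{\gamma^2}{m}\big(1+\mathcal K_\tau(P)\big).$$

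Put $\bar L_n=\frac1n\sum_iL_{D_i}$ and $\bar L=\mathbf E_DL_D$. The pooled prior and its limit are

$$dG_n\propto e^{-\gamma\bar L_n}d\nu,\qquad dG\propto e^{-\gamma\bar L}d\nu.$$

Theorem 3 of Anonymous (n.d.) would imply that $\mathbf E_{D,S}\mathrm{KL}(Q_S\|G_n)\to0$ as $n,m\to\infty$. This fails already for two hypotheses and uniform $\nu$. Take two equally likely tasks with deterministic loss vectors $(0,1)$ and $(1,0)$. Then $Q_S=P_D$, and every prior costs at least $I_\tau=\mathrm{kl}\big(\frac1{1+e^\gamma}\,\|\,\frac12\big)>0$. The step "Bounding II" of that proof treats $Q_S$ as independent of $D$. The following statement holds instead.

**Theorem 1** *For every problem and environment,*

$$\mathbf E\,\mathcal K_\tau(G_n)\le(2\gamma+2)I_\tau+\frac{\gamma^2}{8n}.$$

*The same bound holds if each $L_{D_i}$ is replaced by the loss on one example from $D_i$. Conversely, for $\gamma\ge16$ and $0<I\le1$, some problem and environment with $I_\tau\le I$ have $\mathbf E\,\mathcal K_\tau(G_n)\ge\gamma I/48-1$ for all $n$.*

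### 4.2 A Meta-Learning Algorithm with $k$ Examples per Task

On each training task, the algorithm takes $k$ multiplicative steps from the current prior toward the localized prior. It then mixes a small amount of the result into the current prior.

> **Algorithm 1.** Given $\beta>0$, set $\eta=\beta/k$, $\alpha=e^{-3\beta}\sqrt{2\gamma/n}$ and $P_1=\nu$.
>
> For $i=1,\dots,n$, let $P=P_i$ and let $z_1,\dots,z_k$ be the examples of task $i$.
>
> 1. Set $r(h,z)=\gamma^{-1}\ln\frac{d\nu}{dP}(h)-l(h,z)$ and $A_0\equiv1$.
> 2. For $j=1,\dots,k$, set
> $$\xi_j(h)=r(h,z_j)-\int r(\cdot,z_j)A_{j-1}\,dP,\qquad A_j=A_{j-1}(1+\eta\xi_j).$$
> 3. Set $dP_{i+1}=(1-\alpha+\alpha A_k)\,dP$.
>
> Draw $\widehat P$ from the uniform hyperposterior on $P_1,\dots,P_n$.

For $k=1$, the expected update vanishes exactly when $\gamma^{-1}\ln(d\nu/dP)-\bar L$ is constant, that is, when $P=G$. The key estimate concerns the inner loop.

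**Lemma 2** *Let $\beta\le\min\{k/12,\gamma/16\}$, and let $\ln(dP/d\nu)$ have oscillation at most $2\gamma$. Run steps 1 and 2 on $k$ i.i.d. examples from any task $D$, and put $\Psi_{P,D}(h)=\mathbf EA_k(h)$. Then*

$$\int\ln\Psi_{P,D}\,dP_D\ \ge\ \frac{\beta}{2\gamma}\Big(\mathrm{KL}(P_D\|P)-2-\frac{32\beta^2}{k}\Big).$$

The usual regret analysis controls $\mathbf E\ln A_k$ and loses a variance term of order $\beta^2/k$, which leads to a $1/\sqrt k$ rate. Lemma 2 controls $\ln\mathbf EA_k$, and its loss is smaller by the factor $\beta/\gamma$. This is the relevant quantity because step 3 is linear in $A_k$.

**Theorem 2** *Let $n\ge8\gamma$ and $0<\beta\le\min\{k/12,\gamma/16\}$. For every problem and environment, Algorithm 1 satisfies*

$$\mathbf E\,\mathcal K_\tau(\widehat P)\le\frac{2\gamma}{\beta}\Big(I_\tau+e^{3\beta}\sqrt{\frac{8\gamma}{n}}\Big)+\frac{32\beta^2}{k}+2.\tag{2}$$

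The bound involves neither a hyperprior nor the size of $\mathcal H$. Its proof gives an online version, Eq. (7), for an arbitrary fixed sequence of tasks.

### 4.3 The Minimax Complexity

**Theorem 3** *Let $s=\min\{k,\ln n\}$ satisfy $1\le s\le\gamma/16$, and let $0<I\le s$. Then*

$$\mathfrak C(n,k,\gamma,I)\ \ge\ \frac{\gamma I}{96\,s}-1.$$

*If also $n\ge\gamma^5$, then Algorithm 1 with $\beta=s/16$ gives*

$$\mathfrak C(n,k,\gamma,I)\ \le\ \frac{32\gamma I}{s}+\frac{s^2}{8k}+93.$$

The two bounds agree up to a constant factor once $\gamma I/s\ge\max\{s,200\}$. We note three consequences.

1. The algorithm does not need to know $I$, and it improves the worst case of the pooled prior by a factor of order $s$.
2. In this range, examples beyond the first $\ln n$ per task change the minimax complexity by at most a constant factor.
3. If $I\ge s$, monotonicity gives $\mathfrak C\ge\gamma/96-1$. In the worst case, meta-learning then gains only a constant factor over $\nu$.

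### 4.4 Matching the Best Prior up to a Constant Factor

Theorem 3 suggests that, given enough tasks, $k$ of order $\gamma$ should yield complexity $O(I)$. This is false.

**Theorem 4** *There are absolute constants $c,C>0$ with the following property. If $\gamma\ge C$, $I\ge C\ln\gamma$ and $\gamma\le k\le c\gamma^2/I$, then for every $n$,*

$$\mathfrak C(n,k,\gamma,I)\ \ge\ c\,I\Big(\frac{\gamma^2}{kI}\Big)^{1/5}.$$

**Corollary 1** *Let $\gamma\ge C$ and $C\ln\gamma\le I\le\gamma$.*

*(i) If $\ln n\ge\gamma$ and $k\ge\gamma^2/I$, then $\mathfrak C(n,k,\gamma,I)\le34I$.*

*(ii) For every $R\ge1$ there is $c_R>0$, depending only on $R$, such that $I\le c_R\gamma$ and $\mathfrak C(n,k,\gamma,I)\le RI$ together imply $\ln n\ge c_R\gamma$ and $k\ge c_R\gamma^2/I$.*

These thresholds are sharp, but we do not determine the rate at which the second one is approached. In the range of Theorem 4, choosing $\beta=(\gamma kI)^{1/3}/16$ in (2) gives

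$$\lim_{n\to\infty}\mathfrak C(n,k,\gamma,I)=O\Big(I\Big(\frac{\gamma^2}{kI}\Big)^{1/3}\Big).\tag{3}$$

## 5 Conclusion

Pooling the training tasks can cost a factor of order $\gamma$ in PAC-Bayes complexity. Keeping $k$ examples of each task together reduces this factor to $\gamma/\min\{k,\ln n\}$, and no meta-learner does better. The exponent between Theorem 4 and Eq. (3) remains open. Our guarantees are statistical: Algorithm 1 manipulates exact distributions on $\mathcal H$, and we have not analyzed parametric approximations of it.

## References

M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. In *COLT*, 2024.

G. Aminian, Y. Bu, L. Toni, M. Rodrigues, and G. Wornell. An exact characterization of the generalization error for the Gibbs algorithm. In *NeurIPS*, 2021.

R. Amit and R. Meir. Meta-learning by adjusting priors based on extended PAC-Bayes theory. In *ICML*, 2018.

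Anonymous. Improved generalization risk bounds for meta-learning with PAC-Bayes-kl analysis. Manuscript, n.d.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

N. Ding, X. Chen, T. Levinboim, S. Goodman, and R. Soricut. Bridging the gap between practice and PAC-Bayes theory in few-shot meta-learning. In *NeurIPS*, 2021.

G. K. Dziugaite, K. Hsu, W. Gharbieh, G. Arpino, and D. Roy. On the role of data in PAC-Bayes bounds. In *AISTATS*, 2021.

P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. In *COLT*, 2014.

S. Janson, T. Konstantopoulos, and L. Yuan. On a representation theorem for finitely exchangeable random vectors. *J. Math. Anal. Appl.*, 442, 2016.

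G. Lever, F. Laviolette, and J. Shawe-Taylor. Tighter PAC-Bayes bounds through distribution-dependent priors. *Theoretical Computer Science*, 473, 2013.

A. Maurer. A note on the PAC-Bayesian theorem. arXiv:cs/0411099, 2004.

A. Nichol, J. Achiam, and J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

A. Pentina and C. Lampert. A PAC-Bayesian bound for lifelong learning. In *ICML*, 2014.

C. Riou, P. Alquier, and B.-E. Chérief-Abdellatif. Bayes meets Bernstein at the meta level. arXiv:2302.11709, 2023.

J. Rothfuss, V. Fortuin, M. Josifoski, and A. Krause. PACOH: Bayes-optimal meta-learning with PAC-guarantees. In *ICML*, 2021.

I. Sason and S. Verdú. $f$-divergence inequalities. *IEEE Trans. Inf. Theory*, 62, 2016.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. In *NeurIPS*, 2017.

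Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.

H. Zakerinia and C. Lampert. Fast rate bounds for multi-task and meta-learning with different sample sizes. In *NeurIPS*, 2025.

## Appendix A Proofs of the Theoretical Results

### A.1 Proofs for the Pooled Prior

If $\varphi=\ln(dP_D/dP)$, then $x\ln x\ge-1/e$ gives $\int\varphi^-dP_D\le1/e$. We use this fact here and in A.2.

**Proof of Lemma 1.** Fix $D$. Put $X=\gamma(L_D-\widehat L_S)$ and $\theta=\gamma^2/(2m)$. Hoeffding's lemma gives $\mathbf Ee^{2X(h)}\le e^\theta$ and $\mathbf Ee^{X(h)-X(h')}\le e^\theta$. Moreover,

$$\frac{dQ_S}{dP_D}(h)=\Big(\int e^{X(h')-X(h)}dP_D(h')\Big)^{-1}.$$

Apply Jensen's inequality for $x\mapsto 1/x$, over $S$ for a lower bound and over $h'$ for an upper bound. For every $m$, this yields

$$e^{-\theta}\le\mathbf E_S\frac{dQ_S}{dP_D}(h)\le e^{\theta}.\tag{4}$$

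Let $\kappa=\mathbf E_S\mathrm{KL}(Q_S\|P_D)$. Since $\mathbf E\ln\int e^XdP_D\ge0$, we have $\kappa\le\mathbf E\int X\,dQ_S$. By (1), $2\mathbf E\int X\,dQ_S\le\kappa+\theta$. Hence $0\le\kappa\le\theta$.

If $P_D\not\ll P$, both divergences are infinite. Otherwise,

$$\mathbf E_S\mathrm{KL}(Q_S\|P)=\kappa+\mathbf E_S\int\varphi\,dQ_S.$$

By (4), the last term is at least $e^{-\theta}\mathrm{KL}(P_D\|P)-e^{\theta-1}$, which covers the case $\mathcal K_\tau(P)=\infty$. In the finite case, it differs from $\mathrm{KL}(P_D\|P)$ by at most

$$(e^\theta-1)\int|\varphi|\,dP_D\le1.3\,\theta\,\big(\mathrm{KL}(P_D\|P)+2/e\big),$$

because $\theta\le1/2$. Add $\kappa$ and average over $D$. ∎

**Proof of Theorem 1.** We have

$$\mathcal K_\tau(G_n)=\mathcal K_\tau(G)+\gamma\int(\bar L_n-\bar L)\,d\bar P+\ln\int e^{-\gamma(\bar L_n-\bar L)}dG.$$

The middle term has mean zero. By Jensen's inequality and Hoeffding's lemma, the last term has mean in $[0,\gamma^2/(8n)]$. This uses only that $\bar L_n$ averages i.i.d. $[0,1]$-valued functions with mean $\bar L$, so it also covers one example per task.

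For both $P=G$ and $P=\bar P$, substituting the densities gives

$$\mathbf E_D\big[\mathrm{KL}(P_D\|P)+\mathrm{KL}(P\|P_D)\big]=\gamma\,\mathbf E_D\int(\bar L-L_D)\,dP_D.$$

Therefore $\mathcal K_\tau(G)\le\mathbf E_D\int(\lambda-1)\ln\lambda\,d\bar P$, where $\lambda=dP_D/d\bar P\ge e^{-2\gamma}$. Now

$$(\lambda-1)\ln\lambda\le\big(2+(\ln\lambda)^-\big)(\lambda\ln\lambda-\lambda+1).$$

For $\lambda\ge1$ this reduces to $(\lambda+1)\ln\lambda\ge2(\lambda-1)$. For $\lambda=e^{-x}<1$ it reduces to $e^x\ge1+x+x^2/2$. Thus $\mathcal K_\tau(G)\le(2\gamma+2)I_\tau$. The converse is proved in A.4. ∎

### A.2 Proofs for Algorithm 1

**Proof of Lemma 2.** Put $t=\beta/\gamma\le1/16$, and note that $\eta\le1/12$. Since $|\xi_j|\le3$, each $A_j$ is a positive probability density with respect to $P$. Write $\langle f\rangle_j=\int fA_j\,dP$.

Let $\varphi=\ln(dP_D/dP)$ and $a_j=\langle\varphi\rangle_j$. The oscillation of $\varphi$ is at most $3\gamma$, so $|\varphi|,|a_j|\le3\gamma$. As $\mathbf E_zr(\cdot,z)-\varphi/\gamma$ is constant,

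$$d_j(h):=\mathbf E[\xi_j(h)\mid z_1,\dots,z_{j-1}]=\frac{\varphi(h)-a_{j-1}}{\gamma}.$$

Given the past, $\xi_j(h)$ ranges over an interval of length at most 2. Define

$$M_j=\sum_{u\le j}(\xi_u-d_u),\qquad U_j=\ln\int e^{2\eta M_j}dP,\qquad Y=\frac\eta\gamma\sum_{j=0}^{k-1}a_j^-.$$

Hoeffding's lemma gives $\mathbf Ee^{U_j}\le e^{2\eta^2k}$ for $j\le k$.

*Step 1: a pathwise bound on $a_j$.* Let $K_j=\langle\ln A_j\rangle_j\ge0$. By (1),

$$a_j\le K_j,\qquad 2\eta\langle M_j\rangle_j\le K_j+U_j.$$

From $\ln(1+x)\le x$ we get $\ln A_j\le(\eta j/\gamma)\varphi+Y+\eta M_j$. Averaging under $\langle\cdot\rangle_j$ gives $K_j\le tK_j+Y+(K_j+U_j)/2$. Since $t\le1/4$,

$$a_j^+\le K_j\le4Y+2U_j.\tag{5}$$

*Step 2: summing the drifts.* Fix $h$. For $x,y\in[0,1/2]$ we have $\ln(1+x-y)\ge x/2-2y$. Apply this with

$$x=\frac\eta\gamma\big(\varphi^+(h)+a_{j-1}^-\big),\qquad y=\frac\eta\gamma\big(\varphi^-(h)+a_{j-1}^+\big),$$

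both of which are at most $6\eta\le1/2$. Summing over $j$ and using (5),

$$\sum_{j=1}^k\ln\big(1+\eta d_j(h)\big)\ge\frac t2\varphi^+(h)-2t\varphi^-(h)+\Big(\frac12-8t\Big)Y-\frac{4\eta}\gamma\sum_{j=0}^{k-1}U_j.\tag{6}$$

The term containing $Y$ is nonnegative.

*Step 3: changing the sampling law.* Let $\mathbb Q_h$ have density

$$\prod_{j=1}^k\frac{1+\eta\xi_j(h)}{1+\eta d_j(h)}$$

with respect to $D^k$. Each factor has conditional mean 1 and conditional variance at most $\eta^2/(1-3\eta)^2\le2\eta^2$. So $\mathbb Q_h$ is a probability measure. The chain rule and $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}(\mathbb Q_h\|D^k)\le2\eta^2k$. By (1), $\mathbf E_{\mathbb Q_h}U_j\le4\eta^2k$.

By construction, $\Psi_{P,D}(h)=\mathbf E_{\mathbb Q_h}\prod_j(1+\eta d_j(h))$. Jensen's inequality and (6) therefore give

$$\ln\Psi_{P,D}(h)\ge\frac t2\big(\varphi(h)-3\varphi^-(h)-32\eta^2k\big).$$

Integrate against $P_D$, using $3/e<2$ and $\eta^2k=\beta^2/k$. ∎

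**Proof of Theorem 2.** Let $A^{(i)}$ be the density $A_k$ computed on task $i$, and put $B=e^{3\beta}$. Then $\alpha B=\sqrt{2\gamma/n}\le1/2$.

We first show by induction that $f_i=\ln(dP_i/d\nu)$ has oscillation at most $2\gamma$. This is true for $f_1=0$. If it holds for $f_i$, then $0<A^{(i)}\le(1+3\eta)^k\le B$. Consider any pair $h,h'$.

- If $f_i(h)-f_i(h')\ge\gamma$, then $r(h,z)\le r(h',z)$ for all $z$. Hence $A^{(i)}(h)\le A^{(i)}(h')$, and the difference does not increase.
- Otherwise, the difference increases by at most $\ln\big(1+\alpha B/(1-\alpha)\big)\le\ln2\le\gamma$.

This completes the induction. In particular, for every $h$,

$$\sum_{i=1}^n\ln\big(1+\alpha(A^{(i)}(h)-1)\big)=f_{n+1}(h)\le2\gamma.$$

Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain the pathwise bound

$$\frac1n\sum_{i=1}^n\big(A^{(i)}(h)-1\big)\le\frac{2\gamma}{\alpha n}+\alpha B^2=B\sqrt{\frac{8\gamma}n}.$$

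Now fix the tasks $D_1,\dots,D_n$ and any prior $P^*$. By (1) and $\ln x\le x-1$,

$$\int\ln\Psi_{P_i,D_i}\,dP_{D_i}\le\mathrm{KL}(P_{D_i}\|P^*)+\int(\Psi_{P_i,D_i}-1)\,dP^*.$$

Here $\Psi_{P_i,D_i}$ is the conditional mean of $A^{(i)}$ given the earlier examples. Average over $i$, take expectations and apply Lemma 2:

$$\frac1n\sum_i\mathbf E\,\mathrm{KL}(P_{D_i}\|P_i)\le\frac{2\gamma}\beta\Big(\frac1n\sum_i\mathrm{KL}(P_{D_i}\|P^*)+B\sqrt{\frac{8\gamma}n}\Big)+\frac{32\beta^2}k+2.\tag{7}$$

Finally, take $P^*=\bar P$ and draw the tasks i.i.d. from $\tau$. Since $P_i$ is independent of $D_i$, this gives (2). ∎

### A.3 Tools for the Lower Bounds

From now on, $\mathcal H$ is finite, $\mathcal Z=\{0,1\}^{\mathcal H}$ and $l(h,z)=z_h$. The *task with risks* $x\in[0,1]^{\mathcal H}$ is $\bigotimes_h\mathrm{Ber}(x_h)$. For a measure $\omega$ on tasks, write $\omega^{(k)}=\int D^k\,d\omega(D)$. The law of the training data depends on $\tau$ only through $\tau^{(k)}$.

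**Lemma 3** *Let $B_1,\dots,B_N\subseteq\mathcal H$ be disjoint. Let $J$ be uniform on $[N]$ and independent of a random prior $P$. Then every random distribution $Q$ satisfies*

$$\mathbf E\,\mathrm{KL}(Q\|P)\ge\mathbf E[Q(B_J)]\ln N-\ln2.$$

*Proof.* Apply (1) with $f=(\ln N)\mathbf 1_{B_J}$, and note that $\mathbf E\int e^fdP\le2$. ∎

**Lemma 4** *Let $0<a<a'$, $\rho=\sqrt{a/a'}$ and $d\ge1$. There is a finitely supported signed measure $\sigma$ on $[a,a']$ such that $\int q\,d\sigma=q(0)$ for all polynomials $q$ of degree at most $d$, and*

$$\|\sigma\|\le\Big(\frac{1+\rho}{1-\rho}\Big)^d.$$

*For $\rho\le1/2$, the right side is at most $e^{3d\rho}$.*

*Proof.* Use Lagrange interpolation at the $d+1$ extrema of the Chebyshev polynomial $T_d$, rescaled to $[a,a']$. The weights for evaluation at 0 alternate in sign, as do the values $\pm1$ of $T_d$. Hence $\|\sigma\|=T_d(y)\le(y+\sqrt{y^2-1})^d$ with $y=(a'+a)/(a'-a)$, which is the stated bound. ∎

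Put $\Lambda=\|\sigma^+\|=1+\|\sigma^-\|$. We call

$$\pi_0=\sigma^+/\Lambda,\qquad\pi_1=(\delta_0+\sigma^-)/\Lambda$$

the *matched pair of order $d$ on $[a,a']$*. These probability measures share their first $d$ moments, and $\pi_1(\{0\})=1/\Lambda\ge1/\|\sigma\|$.

**Lemma 5** *Let $\omega_0,\dots,\omega_N$ be finite measures on tasks with $\|\omega_j^{(k)}-\omega_0^{(k)}\|\le\epsilon$ for all $j$. There are nonnegative measures $\omega'_1,\dots,\omega'_N$, each of mass at most $N(2e)^k\epsilon$, such that $(\omega_j+\omega'_j)^{(k)}$ is the same for all $j\in[N]$.*

*Proof.* By inclusion–exclusion, the symmetrization of $\delta_{z_1}\otimes\cdots\otimes\delta_{z_k}$ equals

$$\frac1{k!}\sum_{\emptyset\ne T\subseteq[k]}(-1)^{k-|T|}\,|T|^k\Big(\frac1{|T|}\sum_{u\in T}\delta_{z_u}\Big)^{\otimes k}.$$

The absolute values of the coefficients sum to at most $2^kk^k/k!\le(2e)^k$. So the symmetric measure $\omega_j^{(k)}-\omega_0^{(k)}$ equals $\mu_j^{(k)}$ for a signed measure $\mu_j$ on tasks with $\|\mu_j\|\le(2e)^k\epsilon$. Take $\omega'_j=\mu_j^-+\sum_{u\ne j}\mu_u^+$. Then $(\omega_j+\omega_j')^{(k)}=(\omega_0+\sum_u\mu_u^+)^{(k)}$. ∎

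### A.4 Proof of the Minimax Bounds

**Proof of Theorem 3.** For the upper bound, put $\beta=s/16$ in (2). Since $s\ge1$, $e^{3\beta}\le n^{3/16}$ and $n\ge\gamma^5$, the term involving $n$ is at most $32\sqrt8\,\gamma^{3/2}n^{-5/16}\le91$.

For the lower bound, put $N=\lceil e^{\gamma/8}\rceil$ and $\epsilon=I/(3s)$. Let $\mathcal H=\{o\}\cup([N]\times[b])$, with groups $B_j=\{j\}\times[b]$. The hypothesis $o$ always has risk 0, and $\nu$ gives equal mass to all other hypotheses. We choose $b$ and $\nu(o)$ separately in two cases.

*Case $s=k$.* Take the matched pair of order $k$ on $[1/2,1]$, so that $\Lambda\le e^{2k}\le e^{\gamma/8}$. In environment $\tau_j$, draw the risks independently, from $\pi_1$ on $B_j$ and from $\pi_0$ on the other groups. The law of $k$ losses of one hypothesis depends only on the first $k$ moments of its risk. Hence $\tau_j^{(k)}$ does not depend on $j$.

Define

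$$Z=\frac1N\int e^{-\gamma x}d\pi_1+\frac{N-1}N\int e^{-\gamma x}d\pi_0,\qquad w=\frac1{NZ}\int e^{-\gamma x}d\pi_1.$$

Then $1-w\le N\Lambda e^{-\gamma/2}\le2e^{-\gamma/4}\le0.6/\gamma$, since $\gamma\ge16$. Choose $\nu(o)$ so that $\nu(o)/(1-\nu(o))=(1-\epsilon)Z/\epsilon$.

As $b\to\infty$, the law of large numbers shows that the $P_D$-masses of $o$ and of the groups converge under $\tau_j$. The limits are $1-\epsilon$ for $o$, $\epsilon w$ for $B_j$, and $\epsilon(1-w)/(N-1)$ for each other group. Let $P_j^*$ have these masses and be uniform within groups.

Conditioned on any group, $P_D$ has divergence at most $\gamma$ from the uniform distribution. On $B_j$, this divergence is also at most the logarithm of the inverse fraction of zero-risk hypotheses, which tends to $\ln\Lambda$. The chain rule and bounded convergence give

$$\limsup_{b\to\infty}\mathcal K_{\tau_j}(P_j^*)\le\epsilon\big(\ln\Lambda+(1-w)\gamma\big)\le\epsilon(2k+0.6)<I.$$

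Fix $b$ so large that $I_{\tau_j}\le I$ and $\mathbf E_{\tau_j}P_D(B_j)\ge\epsilon/2$ for all $j$. If $J$ is uniform and the environment is $\tau_J$, then $\widehat P$ is independent of $J$. Lemma 3 gives

$$\mathbf E\,\mathcal K_{\tau_J}(\widehat P)\ge\frac\epsilon2\cdot\frac\gamma8-\ln2\ge\frac{\gamma I}{48k}-1.$$

For $k=1$, the prior $G$ is the same in all these environments, so the bound applies to it. Since $\mathbf E\,\mathcal K_\tau(G_n)\ge\mathcal K_\tau(G)$ by A.1, this also proves the converse in Theorem 1.

*Case $s=\ln n$.* Let $b=2n$, and draw $J_1,\dots,J_b$ independently and uniformly from $[N]$. The environment is uniform on $b$ tasks. In task $u$, the hypotheses $o$ and $(J_u,u)$ have risk 0, and all others have risk 1.

All these tasks have the same normalizing constant, so we can choose $\nu(o)$ to make $P_D(o)=1-\epsilon$ for each of them. As $\bar P\ge P_D/b$ and $\bar P(o)=P_D(o)$, we get $I_\tau\le\epsilon\ln b\le I$. As $Nbe^{-\gamma}\le1$, the localized prior of task $u$ gives $(J_u,u)$ mass at least $\epsilon/2$.

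With probability at least $1/2$, the index $u$ of the novel task does not occur in training. Conditionally on this event, $J_u$ is uniform and independent of $\widehat P$. Lemma 3 and the nonnegativity of KL bound the expected complexity below by

$$\frac12\Big(\frac{\epsilon\gamma}{16}-\ln2\Big)\ge\frac{\gamma I}{96s}-1.\qquad∎$$

### A.5 Proof of the Constant-Factor Threshold

**Proof of Theorem 4.** We construct environments $\tau_1,\dots,\tau_N$ with identical training data. In $\tau_j$, the best hypotheses of a typical task are either confined to group $j$ or spread over most groups. Both cases are cheap for a prior that knows $j$, while the first is expensive for a prior that does not. Throughout, $C$ is sufficiently large and $c$ is sufficiently small.

*Step 1: two similar risk distributions.* Put $I_0=I/12$ and

$$p=\Big\lfloor\Big(\frac{\gamma^2I_0^4}{324k}\Big)^{1/5}\Big\rfloor,\qquad\Delta=\frac{2p}\gamma,\qquad W=\Delta\Big(\frac p{I_0}\Big)^2.$$

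The assumptions give $I\le p\le\gamma/2$ and $81kW^2\le p$. In particular, $W\le1/9$.

Take the matched pair of order $p$ on $[\Delta,W]$, and shift both measures by $1/2$. Call the results $\pi_0$ and $\pi_1$. By Lemma 4, $\Lambda\le e^{3I_0}=e^{I/4}$. Call a hypothesis with risk $1/2$ a *spike*. Spikes have probability $1/\Lambda$ under $\pi_1$ and probability 0 under $\pi_0$. Every other risk is at least $1/2+\Delta$.

Let $F_u=\int\mathrm{Ber}(x)^{\otimes k}d\pi_u(x)$ for $u\in\{0,1\}$. Its density on the uniform cube has degree-$v$ Fourier coefficients $\int(2x-1)^vd\pi_u\in[0,(2W)^v]$. These agree for $u=0,1$ when $v\le p$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\|F_1-F_0\|^2\le\sum_{v>p}\binom kv(2W)^{2v}\le\sum_{v>p}\Big(\frac{4ekW^2}v\Big)^v\le\sum_{v>p}e^{-2v}\le e^{-2p}.$$

*Step 2: the hypothesis space.* Put

$$d=\lceil\gamma^2\rceil,\qquad b=d^5,\qquad g=\lceil\Lambda\ln\gamma\rceil,\qquad N=\lfloor e^p/(bg)\rfloor.$$

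Then $k\le d$ and $\ln(bg)\le I/4+12\ln\gamma\le I/2$, so $\ln N\ge p/3$. Let $\mathcal H$ consist of $N$ groups $B_j$, each made of $b$ *cells* of $g$ hypotheses. Thus $|\mathcal H|\le e^p$. Let $\nu$ be uniform.

A labelling $\zeta\in\{0,1\}^{Nb}$ of the cells defines a random task. Its risks are independent, drawn from $\pi_1$ in cells labelled 1 and from $\pi_0$ elsewhere. We identify measures on labellings with the measures on tasks that they induce.

Given $\zeta$, the law of $k$ examples is

$$\bigotimes_{\text{cells }u}\big(F_0^{\otimes g}+\zeta_u\Gamma\big),\qquad\Gamma=F_1^{\otimes g}-F_0^{\otimes g},\qquad\|\Gamma\|\le ge^{-p}.$$

In its expansion, the terms of degree $v$ in $\zeta$ have total norm at most $\binom{Nb}v(ge^{-p})^v\le1/v!$. So this law is uniformly within $1/d!$ of a measure-valued polynomial of degree $d$ in $\zeta$.

*Step 3: hiding the group.* Apply Lemma 4 with degree $d$ on $[a,1/2]$, where $a=1/(18d^2)$. This gives $\sigma$ with $\|\sigma\|\le e$. Let $\Theta_f$ be the law of i.i.d. $\mathrm{Ber}(f)$ labels, and define

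$$\partial_j\Theta_f=\frac1b\sum_{\text{cells }u\text{ of }B_j}\big(\Theta_f^{\,u\to1}-\Theta_f^{\,u\to0}\big),$$

where the superscript overwrites the label of cell $u$. Set

$$\omega_0=\Theta_0+\int\Theta_f\,d|\sigma|(f),\qquad\widetilde\omega_j=\omega_0+\partial_j\Theta_0-\int\partial_j\Theta_f\,d\sigma(f).$$

Integrating a polynomial of degree at most $d$ in $\zeta$ against $\partial_j\Theta_f$ gives a polynomial of degree at most $d$ in $f$. Hence $\widetilde\omega_j-\omega_0$ annihilates all such polynomials. Its norm is at most $2(1+e)<8$, so Step 2 gives $\|\widetilde\omega_j^{(k)}-\omega_0^{(k)}\|\le8/d!$.

We next make $\widetilde\omega_j$ nonnegative. The measure $\Xi_j=\Theta_0+\partial_j\Theta_0$ is the probability law that gives label 1 to exactly one uniformly chosen cell of $B_j$. For $f\in[a,1/2]$,

$$\frac{d(\partial_j\Theta_f)}{d\Theta_f}=\frac{\bar\zeta_j-f}{f(1-f)},$$

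where $\bar\zeta_j$ is the mean label in $B_j$. This density has absolute value at most $2/a$ everywhere, and at most 1 on the event $|\bar\zeta_j-f|\le f/2$. Replace it by zero outside that event, and call the resulting measure $\omega_j$. Then

$$\Xi_j\le\omega_j\le\Xi_j+2\int\Theta_f\,d|\sigma|(f).\tag{8}$$

By the Chernoff bound and $ab=d^3/18$,

$$\|\omega_j-\widetilde\omega_j\|\le(4e/a)\,e^{-ab/12}\le1/d!.$$

Lemma 5 now applies with $\epsilon=9/d!$. The added measures $\omega_j'$ have mass at most $9e^\gamma(2e)^d/d!\le1/\gamma$. The measures $\omega_j+\omega_j'$ have a common total mass, which lies in $[1,8]$. Normalizing them gives environments $\tau_j$ with a common $\tau_j^{(k)}$.

*Step 4: the oracle complexity is at most $I$.* Let $P_j^*$ be the equal mixture of $\nu$ and the uniform distribution on $B_j$. Every task satisfies $\mathrm{KL}(P_D\|P_j^*)\le\ln(2|\mathcal H|)\le\gamma$. Typical tasks cost much less.

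- Under $\Xi_j$, all spikes lie in $B_j$, and a spike exists with probability at least $1-1/\gamma$. When one exists, the non-spikes have $P_D$-mass at most $|\mathcal H|e^{-\gamma\Delta}\le e^{-p}$. Bounding KL by the cross-entropy gives
$$\mathrm{KL}(P_D\|P_j^*)\le\ln(2bg)+e^{-p}\ln N\le\ln(2bg)+1.$$
- Under $\Theta_f$ with $f\ge a$, a given group has no spike with probability at most $e^{-ab}+1/\gamma\le2/\gamma$. By Markov's inequality, there are at least $N/2$ spikes with probability at least $1-4/\gamma$. In that case $P_D(h)\le2/N$ for all $h$, so $\mathrm{KL}(P_D\|P_j^*)\le\ln(4bg)$.

By (8), the remaining tasks have $\tau_j$-probability at most $(1+8e+1)/\gamma\le24/\gamma$. Hence $I_{\tau_j}\le I/2+26\le I$.

*Step 5: every meta-learner pays order $p$.* The first case of Step 4 gives

$$\mathbf E_{\tau_j}P_D(B_j)\ge\frac18\Big(1-\frac1\gamma\Big)(1-e^{-p})\ge\frac1{10}.$$

For uniform $J$, the learned prior is independent of $J$. By Lemma 3, $\mathfrak C\ge p/30-\ln2$. This is at least a constant times $(\gamma^2I^4/k)^{1/5}$. ∎

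**Proof of Corollary 1.** (i) Since $k\ge\gamma$, we may take $\beta=\gamma/16$ in (2). The resulting bound is at most

$$32I+32\sqrt{8\gamma}\,e^{-5\gamma/16}+I/8+2\le34I.$$

(ii) We use monotonicity in $n$ and $k$, and take $c_R$ sufficiently small.

Suppose that $\ln n<c_R\gamma$. Increase $n$ to $\lceil e^{c_R\gamma}\rceil$, and increase $k$ until it exceeds $\ln n$. Then $I\le s\le2c_R\gamma\le\gamma/16$. Theorem 3 gives $\mathfrak C\ge I/(192c_R)-1>RI$.

Suppose instead that $k<c_R\gamma^2/I$. Increase $k$ to $\lceil c_R\gamma^2/I\rceil$, which lies between $\gamma$ and $2c_R\gamma^2/I$. Theorem 4 gives $\mathfrak C\ge cI(2c_R)^{-1/5}>RI$. ∎
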